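# Discrete versus Gaussian Diffusion on the Hypercube: Lossless Simulation and Strict Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary data can be modeled by flipping bits or by adding Gaussian noise. Convergence theory assumes an accurate score in both cases, but the noise also determines how hard that score is to compute. We compare the two frameworks from this point of view. First, for every data distribution, every Gaussian diffusion model with independent coordinate noise can be converted into a bit-flip model with coordinate-dependent rates. The conversion has polynomial overhead and increases the loss by an arbitrarily small additive amount. Second, the converse fails if one-way functions exist. There is a distribution on which ordinary bit flips reach vanishing loss with a polynomial-size network, while every efficient Gaussian model of this kind is barely better than one that ignores the data. Third, relative to a random oracle, a gap linear in the dimension persists against all linear Gaussian forward processes and all Ramanujan graphs, even when they are learned from the data.

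## 1 Introduction

A diffusion model for data in $\{\pm1\}^d$ can run a Markov chain on the hypercube, or it can regard the data as points of $\mathbb R^d$ and run a stochastic differential equation (SDE). Chen and Ying [CY24] showed that uniformization implements the first choice without discretization error, and presented this as an advantage over the second. They also asked whether another graph, such as a Ramanujan graph, would make a better forward process.

Later work has narrowed the difference. Gaussian diffusion also has samplers with polylogarithmic dependence on the accuracy [CCDR26]. On random codes, both frameworks need $\tilde\Theta(\sqrt d)$ score evaluations [XP26, CW26].

All of these results take an accurate score as given. We ask which loss an efficient network can reach under each forward process. Here the loss is the KL divergence between the true and learned reverse paths, the quantity that the convergence theorems require to be small. Our results are the following.

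- **Bit flips are never worse.** Every Gaussian model with diagonal noise, including the Ornstein–Uhlenbeck (OU) model, yields a bit-flip model with coordinate-dependent rates whose loss is at most $\eta$ larger. Nothing is assumed about the data or about the quality of the Gaussian model (Theorem 3).
- **Bit flips can be far better.** If one-way functions exist, equal-rate flips can have loss $d^{-C}$ where every efficient diagonal Gaussian model has loss $\Omega(d)$, whatever its schedule. The lower bound nearly equals the loss of ignoring the data (Theorem 4).
- **Correlated noise and Ramanujan graphs do not close the gap.** Relative to a random oracle, the loss remains $\Omega(d)$ for both (Theorem 5). The main ingredient is a new inequality showing that noisy linear measurements cannot imitate bit flips (Proposition 6).

**Organization of this paper.** Section 2 collects facts about Gaussian channels, and Section 3 defines the two frameworks. Section 4 gives the conversion algorithm, the separating distribution and the theorems. Longer proofs are in Appendix A.

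### 1.1 Related works

**Relations between forward processes.** The continuous-time discrete framework and its loss come from [CBD+22, LME24]. Sahoo et al. [SDG+25] observed that the argmax of a Gaussian diffusion has the marginals of a uniform discrete diffusion, and [CHS+26] gives a masked analogue. Taking the argmax discards information, so it does not transfer a denoiser. We keep that information in the flip rates. Conversions between denoisers, scores and leave-one-out predictors within one process are studied in [CSHR26].

**Complexity of the score.** Ghio et al. [GDKZ24] and Bhatt et al. [BGKM26] compare forward processes on random Gibbs measures, using statistical physics and experiments. The latter find that Gaussian noise outperforms masking. The separation in [CW26] is polynomial and concerns the number of queries to a given score. Hardness results for Gaussian scores appear in [Son24, MV25], and for autoregressive prediction in [MMP26]. Our separating distribution must be hard for a whole class of forward processes, chosen after seeing it, while remaining easy for ordinary flips.

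**Sources of the tools.** Decomposing a symmetric channel into binary symmetric channels, and differentiating information one coordinate at a time, are standard in coding theory [RU08]. Our clock is a probability flow [SSK+21], and our calibration step is histogram binning [ZE01]. The construction uses superposition coding [Cov72], wiretap coding [Wyn75], soft covering [Cuf16] and resilient functions [CGH+85]. The oracle argument uses the idea of heavy queries [IR89]. Proposition 6 is in the spirit of Ancheta's theorem that linear maps over $\mathbb F_2$ are poor lossy compressors [Anc77].

## 2 Preliminaries on Gaussian Channels

Logarithms are natural, $h$ is the binary entropy, and $\gamma$ is the uniform distribution. A subscript, as in $H_\gamma$ or $I_\nu$, specifies the law of the data $X$. The letter $Z$ denotes independent standard Gaussian noise.

For a random sign $X$ and $a>0$, let $L_a=aX+\sqrt a Z$. The I-MMSE identity [GSV05] states that
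$$\frac{d}{da}I(X;L_a)=\tfrac12\,\mathbb E\operatorname{Var}(X\mid L_a).$$
This observation is a flipped bit whose reliability follows a random, increasing clock.

**Proposition 1 (Random clock).** Draw $\vartheta(1)\sim|N(1,1)|$ independently of $X$, and solve
$$\vartheta'(a)=\tfrac12\big(\tanh\vartheta(a)+\vartheta(a)/a\big),\qquad a>0.\tag{1}$$
Then $\vartheta$ is positive and increasing. If $Y$ is a sign with $\mathbb E[Y\mid X,\vartheta]=X\tanh\vartheta(a)$, then $(X,\vartheta(a)Y)$ has the law of $(X,L_a)$.

*Proof.* The law of $|L_a|$ does not depend on $X$. For uniform $X$, the density of $L_a$ is
$$\psi_a(z)=(2\pi a)^{-1/2}e^{-a/2-z^2/(2a)}\cosh z.$$
Differentiation gives $\partial_a\psi_a+\partial_z\big[\tfrac12(\tanh z+z/a)\psi_a\big]=0$. The velocity is odd and Lipschitz in $z$, so its flow preserves signs and transports these densities. Hence $\vartheta(a)\sim|L_a|$. Finally, given $X$ and $|L_a|$, the sign of $L_a$ has mean $X\tanh|L_a|$. ∎

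**Proposition 2.**

1. For a uniform sign, $H(X\mid L_a)\le\operatorname{mmse}(a):=1-\mathbb E\tanh^2L_a$.
2. For any matrix $A$ and any coupled $X,\tilde X\in\{\pm1\}^d$,
$$I(X;AX+Z)\ge I(\tilde X;A\tilde X+Z)-H(X-\tilde X).$$

*Proof.* We have $\operatorname{mmse}(a)=e^{-a/2}\,\mathbb E\operatorname{sech}(\sqrt aZ)$. Thus $\operatorname{mmse}(a+t)\le e^{-t/2}\operatorname{mmse}(a)$, and integrating the I-MMSE identity proves part 1.

For part 2, the two outputs have equal differential entropy given $X-\tilde X$. Removing that conditioning adds an amount between $0$ and $H(X-\tilde X)$. ∎

## 3 Frameworks of Discrete and Gaussian Diffusion

Let $X\sim\mu$ on $\{\pm1\}^d$. Time $u\in[0,1]$ runs in the direction of generation, so $u=0$ is the noisiest level.

### 3.1 Independent flips

A schedule consists of positive, nondecreasing, absolutely continuous functions $\theta_i(u)$. Given $X$, the signs $Y_i(u)$ are independent with means $X_i\tanh\theta_i(u)$. As $u$ decreases, coordinate $i$ flips at rate $r_i=\theta_i'/\sinh2\theta_i$. The *standard* process of [CY24] has $\tanh\theta_i=e^{-2t}$ for every $i$, with forward time $t\in[\delta,T]$.

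The score $c_i$ is the probability of $Y(u)$ with coordinate $i$ flipped, divided by the probability of $Y(u)$. It satisfies
$$c_i=\mathbb E[e^{-2\theta_iX_iY_i}\mid Y(u)]\in[e^{-2\theta_i},e^{2\theta_i}].\tag{2}$$
A model starts from $\gamma$ and flips coordinate $i$ at rate $r_is_i$, where $s$ estimates $c$. Put $\ell(c,s)=s-c+c\log(c/s)$. By the path formula recalled in [CY24], the loss is
$$\mathcal L_{\rm flip}=\mathrm{KL}(\operatorname{Law}Y(0)\|\gamma)+\sum_i\int_0^1r_i\,\mathbb E\ell(c_i,s_i)\,du.$$

By the Kolmogorov equation, $\mathrm{KL}(\operatorname{Law}Y(u)\|\gamma)$ has derivative $\sum_ir_i\mathbb E[c_i\log c_i]$. Applying this also conditionally on $X$ and subtracting gives
$$\frac d{du}I(X;Y(u))=\sum_ir_i\,\mathbb E\ell(e^{-2\theta_iX_iY_i},c_i).\tag{3}$$
Since $\ell$ is a Bregman divergence and $c_i$ is a conditional mean, it follows that
$$\mathcal L_{\rm flip}+I(X;Y(1))=\mathbb E\,\mathrm{KL}(\operatorname{Law}(Y(0)|X)\|\gamma)+\sum_i\int_0^1r_i\,\mathbb E\ell(e^{-2\theta_iX_iY_i},s_i)\,du.\tag{4}$$

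### 3.2 Linear Gaussian processes

A Gaussian schedule is an absolutely continuous matrix path with $\Gamma(0)=0$ and $\Gamma'\succeq0$. The state is $L(u)=\Gamma(u)X+W(u)$, where $W$ is an independent centered Gaussian process with independent increments and covariance $\Gamma(u)$. A model replaces the drift by $\Gamma'D(u,L)$, for a denoiser $D\in[-1,1]^d$.

Write $\|x\|_{\Gamma'}^2=x^\top\Gamma'x$. Girsanov's theorem and the vector I-MMSE identity give
$$\mathcal L_{\rm Gauss}=\frac12\int_0^1\mathbb E\|\mathbb E[X|L]-D\|_{\Gamma'}^2du=\frac12\int_0^1\mathbb E\|X-D\|_{\Gamma'}^2du-I(X;L(1)).\tag{5}$$
The same identity holds on any initial interval. The model is *diagonal* if $\Gamma=\operatorname{diag}(a_1,\dots,a_d)$. The OU process has all $a_i$ equal.

This form covers any linear SDE started from a linear embedding of $X$ whose conditional laws $N(M_tX,\Sigma_t)$ are nondegenerate. Take $\Gamma=M_t^\top\Sigma_t^{-1}M_t$ and reverse time. Then $L$ is a sufficient statistic for $X$. Projecting a score estimate onto the convex set of scores given by $D\in[-1,1]^d$ cannot increase its loss.

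## 4 Main Results

### 4.1 Assumptions

The following conditions are used only for the lower bounds. An estimator is *efficient* if it is a polynomial-size Boolean circuit that reads real inputs to polynomially many binary digits.

**Assumption 1 (Admissible schedule).** $\|\Gamma(1)\|\le2^{\sqrt d}$ and $H_\gamma(X\mid L(1))\le d/\log d$.

The second condition says that generation ends near the data. Without it, a model could have zero loss by stopping immediately.

**Assumption 2 (One-way functions).** There are one-way functions secure against polynomial-size circuits.

By [HILL99], this gives pseudorandom generators of any polynomial stretch whose outputs such circuits distinguish from uniform with negligible advantage.

**Assumption 3 (Oracle model).** The data distribution is defined using a uniformly random function $G$. A learning procedure calls $G$ at most $2^{\sqrt d}$ times and then outputs a forward process and an estimator. Each evaluation of the estimator may call $G$ another $2^{\sqrt d}$ times. All other computation is unrestricted.

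A data sample will cost one call to $G$, so this includes training on samples.

### 4.2 Algorithm

Fix a diagonal Gaussian model with $a_i(1)\le\bar a$, where $\bar a\ge1$, and fix $\eta\in(0,1)$. Put $a_0=\eta/(4d)$, and let $\epsilon>0$ be a mesh size.

> **Algorithm 1: A discrete score from a Gaussian denoiser**
>
> **Setup.** Draw independent clocks $\vartheta_i$ from Proposition 1, with $\vartheta_i(0)=0$. Use the schedule $\theta_i(u)=\vartheta_i(\max\{a_i(u),a_0\})$.
>
> **Input:** a time $u$ and a state $y$.
>
> 1. Set $L_j=\vartheta_j(a_j(u))\,y_j\xi_j$. The $\xi_j$ are independent signs of mean $\tanh\vartheta_j(a_j(u))/\tanh\theta_j(u)$, so $\xi_j=1$ once $a_j(u)\ge a_0$.
> 2. For each $i$ with $a:=a_i(u)\ge a_0$, and for $x=\pm1$, estimate
> $$g_x=\tfrac12\,\mathbb E_Z\big(x-D_i(u;\,L_{-i},\,ax+\sqrt aZ)\big)^2$$
> by an average $\hat g_x$ of $\lceil\epsilon^{-2}\rceil$ draws.
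> 3. Find the cell of $(a,\hat g_+,\hat g_-)$ in a grid of mesh $\epsilon$. Read its entry $\pi$ in a table for coordinate $i$.
> 4. Return
> $$s_i=\frac{1-(2\pi-1)y_i\tanh\theta_i(u)}{1+(2\pi-1)y_i\tanh\theta_i(u)}.$$
> If $a_i(u)<a_0$, return $s_i=1$.

The table entry is $\mathbb P(X_i=1\mid\text{cell})$ in the following experiment. Draw $a$ uniformly from $[a_0,a_i(1)]$, and let $u$ be the first time with $a_i(u)=a$. Then draw $X\sim\mu$ and fresh clocks, and run steps 1–2 on $Y(u)$.

For the final model, the clocks and the auxiliary random numbers are drawn once. We denote them together by $\omega$.

### 4.3 Analysis

#### Results for general data distributions

**Theorem 3 (Lossless simulation).** For every $\mu$, every diagonal Gaussian model and a suitable $\epsilon=1/\mathrm{poly}(d,\bar a,1/\eta)$, Algorithm 1 satisfies
$$\mathbb E_\omega\mathcal L_{\rm flip}\le\mathcal L_{\rm Gauss}+\eta,\qquad\mathbb E_\omega\mathbb P(Y(1)\ne X)\le\mathbb P(\operatorname{sign}L(1)\ne X).$$
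The table size and the number of calls to $D$ per score are $\mathrm{poly}(d,\bar a,1/\eta)$. Uniformization simulates the resulting model exactly with $O(d(\bar a+\log(d/\eta)))$ expected score evaluations.

The proof is in Appendix A.1. By averaging, some fixed $\omega$ satisfies the sum of the two inequalities, so the schedule can be taken deterministic.

#### A distribution that separates the frameworks

Fix a small rational $p>0$ and a large constant $B$. Put
$$\alpha=p^2,\qquad R=\tfrac12\alpha^2(1-4.1p),\qquad b=\lceil B\log n\rceil,\qquad d=nb.$$
The coordinates form $n$ blocks of length $b$, and $n\to\infty$. Let $\mathbb F$ be the field of order $2^{\lceil\log_2n\rceil}$, and let $M=\lfloor e^{Rb}/|\mathbb F|\rfloor$.

We use polynomially many words in $\{\pm1\}^b$, chosen in Lemma 9. Block $j$ has *marker words* $v_{j,\sigma,l}$, indexed by $(\sigma,l)\in\mathbb F\times[M]$. There is also a list $\mathcal C$ of $\lceil2^be^{-0.995h(p)b}\rceil$ words.

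A key $K$ has independent entries $K_1,\dots,K_n$. Each equals $\perp$ with probability $0.99$, and is otherwise a uniform pair $(\sigma_j,l_j)$. Let $G$ map keys to $(\{\pm1\}^b)^n$. To sample from $\mu^G$, draw $K$ and then draw the blocks independently:

- If $K_j\ne\perp$, the *marker block* $j$ has independent bits with mean vector $\alpha v_{j,\sigma_j,l_j}$.
- If $K_j=\perp$, the *cipher block* $j$ is a uniform word of $\mathcal C$, multiplied coordinatewise by $G(K)_j$.

**Theorem 4 (Strict separation).** Let $p$ be sufficiently small and $C\ge1$. For sufficiently large $B$ and $n$, the words can be chosen so that the following hold.

1. For every $G$, $\mathrm{KL}(\mu^G\|\gamma)\ge0.985\,h(p)d$.
2. For every $G$, the standard flip process with $\delta=d^{-C-1}$ and $T=(C+1)\log d$ has an efficient estimator that calls $G$ at most once and has $\mathcal L_{\rm flip}\le d^{-C}$.
3. Under Assumption 2, there is an efficiently computable $G$ such that every efficient, admissible, diagonal Gaussian model satisfies, for large $n$,
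$$\mathcal L_{\rm Gauss}\ge\mathrm{KL}(\mu^G\|\gamma)-14pd.$$

By part 2, the algorithm of [CY24] samples $\mu^G$ within total variation $2d^{-C/2}$ using $O(Cd\log d)$ expected evaluations.

#### Results for correlated noise and Ramanujan graphs

We also consider the unit-rate random walk on a $\Delta$-regular graph with vertex set $\{\pm1\}^d$, where $3\le\Delta\le2^{\sqrt d}$. Call the graph *expanding* if every nontrivial eigenvalue of its transition matrix has absolute value at most $\Delta^{-1/20}$. Every connected nonbipartite Ramanujan graph qualifies, since $2\sqrt{\Delta-1}/\Delta\le\Delta^{-1/20}$.

For such a walk we allow $\delta\le1$, $T\le2^{\sqrt d}$ and score estimates in $(0,2^{\sqrt d}]$. The model starts from $\gamma$, and its loss $\mathcal L_{\rm walk}$ is again the path KL divergence.

**Theorem 5.** For the distributions of Theorem 4, under Assumption 3 and for large $n$:

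1. Every learned admissible Gaussian model, with arbitrary $\Gamma$, has $\mathbb E\mathcal L_{\rm Gauss}\ge h(p)d/100$.
2. Every learned model on an expanding graph has $\mathbb E\mathcal L_{\rm walk}\ge\mathbb E\,\mathrm{KL}(\mu^G\|\gamma)-41pd$.

The mechanism behind both separations is as follows. The markers reveal the key only once the mean squared error about $X$ falls to roughly $4pd$. Until then the cipher blocks look uniform, so a model can exploit only the uncertainty that remains at that moment. Bit flips still have entropy $h(p)d\approx p\log(1/p)d$ left, because the locations of the errors are unknown. Diagonal Gaussian noise has only $O(pd)$ left, by Proposition 2. For general covariance we use the next result.

**Proposition 6.** Let $p$ be sufficiently small and $d\ge d_0(p)$. Let $X\sim\gamma$ and $Y_A=AX+Z$, where $A$ is any real matrix such that $H(X\mid Y_A)=0.97h(p)d$. Obtain $V'$ from $X$ by independent flips with $\mathbb E[V_i'\mid X]=p^2X_i$. Then
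$$\mathbb E\big|X-\mathbb E[X\mid Y_A,V']\big|^2\ge4.16\,pd.$$

In comparison, flips with probability $p$ leave more entropy and have mean squared error below $4pd$.

**Discussion on the near optimality.** For a diagonal schedule, the denoiser $D_i=\tanh L_i$ is exact for $\gamma$. By data processing, its loss on any $\mu$ is at most $\mathrm{KL}(\mu\|\gamma)$. Theorem 4 therefore attains the largest possible gap on $\mu^G$, up to a factor $1-O(1/\log(1/p))$.

The lower bounds concern the training loss. They do not exclude a network that produces good samples along paths unrelated to the reverse process. They are also asymptotic, and the constants are not practical.

## 5 Conclusion

With coordinate-dependent rates and polynomial overhead, discrete diffusion matches every diagonal Gaussian model on binary data. If one-way functions exist, it is strictly stronger. Ramanujan graphs, despite their faster mixing, can lose almost all of this advantage. Two questions remain.

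**Removing the oracle.** Correlated noise can mix the key with the blocks it encrypts. We do not know whether one-way functions alone imply Theorem 5.

**A sharp inequality for linear measurements.** Is $H(X\mid Y_A)\lesssim\mathbb E|X-\mathbb E[X\mid Y_A]|^2$ for uniform $X$ and all $A$? Proposition 2 proves this for diagonal $A$.

## References

- [Anc77] T. Ancheta, *Bounds and techniques for linear source coding*, PhD thesis, Notre Dame, 1977.
- [BGKM26] A. Bhatt, M. Gupta, G. Kolossov, A. Montanari, *Generating from discrete distributions using diffusions: insights from random constraint satisfaction problems*, arXiv:2603.20589.
- [CBD+22] A. Campbell et al., *A continuous time framework for discrete denoising models*, NeurIPS 2022.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin, *High-accuracy sampling for diffusion models and log-concave distributions*, 2026.
- [CGH+85] B. Chor et al., *The bit extraction problem or t-resilient functions*, FOCS 1985.
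- [CHS+26] G. Chen et al., *Latent shadows: the Gaussian-discrete duality in masked diffusion*, arXiv:2602.00792.
- [Cov72] T. Cover, *Broadcast channels*, IEEE Trans. Inf. Theory, 1972.
- [CSHR26] R. Casado Noguerales, B. Schölkopf, T. Hofmann, A. Raoufi, *What does a discrete diffusion model learn?*, arXiv:2607.05381.
- [Cuf16] P. Cuff, *Soft covering with high probability*, ISIT 2016.
- [CW26] S. Chen, L. Wang, *Parallelism, critical windows, and separations among diffusion language models*, arXiv:2609.20539.
- [CY24] H. Chen, L. Ying, *Convergence analysis of discrete diffusion model: exact implementation through uniformization*, arXiv:2402.08095.
- [GDKZ24] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová, *Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective*, PNAS, 2024.
- [GSV05] D. Guo, S. Shamai, S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inf. Theory, 2005.
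- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby, *A pseudorandom generator from any one-way function*, SIAM J. Comput., 1999.
- [IR89] R. Impagliazzo, S. Rudich, *Limits on the provable consequences of one-way permutations*, STOC 1989.
- [LME24] A. Lou, C. Meng, S. Ermon, *Discrete diffusion modeling by estimating the ratios of the data distribution*, ICML 2024.
- [MMP26] N. Mazor, A. Morgan, R. Pass, *Language modeling is monotone compression*, arXiv:2610.11031.
- [MV25] A. Montanari, V. Vu, *Computational bottlenecks for denoising diffusions*, 2025.
- [RU08] T. Richardson, R. Urbanke, *Modern Coding Theory*, Cambridge, 2008.
- [SDG+25] S. Sahoo et al., *The diffusion duality*, ICML 2025.
- [Son24] M. J. Song, *Cryptographic hardness of score estimation*, NeurIPS 2024.
- [SSK+21] Y. Song et al., *Score-based generative modeling through stochastic differential equations*, ICLR 2021.
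- [Wyn75] A. Wyner, *The wire-tap channel*, Bell Syst. Tech. J., 1975.
- [XP26] Z. Xun, E. Price, *Query lower bounds for diffusion sampling*, arXiv:2604.10857.
- [ZE01] B. Zadrozny, C. Elkan, *Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers*, ICML 2001.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 3

**One bit.** In the experiment of Proposition 1, let $s(\pi,Y)$ be the expression in step 4. It is the exact score for a bit with prior $\mathbb P(X=1)=\pi$. Define
$$f_a(x,\pi)=\mathbb E\left[\frac{\vartheta'(a)}{\sinh2\vartheta(a)}\,\ell\big(e^{-2\vartheta(a)xY},s(\pi,Y)\big)\,\middle|\,X=x\right].$$
Both arguments of $\ell$ lie in $[e^{-2\vartheta},e^{2\vartheta}]$, and $\ell(c,s)\le(c-s)\log(c/s)$. Hence $\ell/\sinh2\vartheta\le8\vartheta$.

When $f_a$ is written as an integral over the value of $\vartheta(a)$, the parameter $a$ enters only through (1) and the density of $|L_a|$. Differentiating these shows that $f_a$ is bounded by $P$ and is $P$-Lipschitz in $a\in[a_0,\bar a]$, uniformly in $x$ and $\pi$, for some $P=\mathrm{poly}(\bar a,1/a_0)\ge1$.

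Apply (3) to a bit with prior $\pi$, and average over the clock. The same bounds justify differentiating under the expectation. By Proposition 1 and the I-MMSE identity,
$$\pi f_a(1,\pi)+(1-\pi)f_a(-1,\pi)=\frac d{da}I(X;L_a)=\tfrac12\,\mathbb E\operatorname{Var}(X\mid L_a).$$
For fixed $(u,L_{-i})$, the numbers $g_\pm$ are the risks of one particular estimator of a bit from $L_a$. The right side above is the Bayes risk. So, for every $\pi$,
$$\pi f_a(1,\pi)+(1-\pi)f_a(-1,\pi)\le\pi g_++(1-\pi)g_-.\tag{6}$$

**Calibration.** Work in the experiment that defines the table for coordinate $i$. If $\phi_\pm$ are constant on cells, then
$$\mathbb E\phi_{X_i}=\mathbb E[\pi\phi_++(1-\pi)\phi_-].$$
The variables $f_a(\pm1,\pi)$ are within $P\epsilon$ of such functions. The variables $g_\pm$ are within $2\epsilon$ of such functions in $L^1$, because $\mathbb E|\hat g_\pm-g_\pm|\le\epsilon$. Thus (6) gives
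$$\mathbb Ef_a(X_i,\pi)\le\mathbb Eg_{X_i}+O(P\epsilon).\tag{7}$$

**Comparison of the losses.** By Proposition 1, step 1 produces the correct joint law of $(X,L(u))$. Given $a$ and $X$, the pair $(\vartheta_i,Y_i)$ is independent of $\pi$, since step 2 does not use $L_i$.

Change variables from $u$ to $a=a_i(u)$, and multiply (7) by $(a_i(1)-a_0)_+$. The left side becomes the expected $i$th integral in (4). The main term on the right is at most the $i$th term of $\frac12\int\mathbb E\|X-D\|^2_{\Gamma'}du$. Choose $\epsilon$ so that the total error $O(d\bar aP\epsilon)$ is at most $\eta/2$.

The initial term of (4) has expectation at most $d\,\mathbb E\vartheta(a_0)^2\le2da_0=\eta/2$. Together with the clocks, $Y(1)$ is equivalent to a Gaussian observation at levels $\max\{a_i(1),a_0\}$. This proves the bound on $\mathbb P(Y(1)\neq X)$ and gives $\mathbb E_\omega I(X;Y(1))\ge I(X;L(1))$. Comparing (4) and (5) now proves the loss bound.

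**Number of evaluations.** By step 4, $r_is_i\le\theta_i'(2+1/(2\theta_i))$. The sum of these bounds does not depend on the state, so it can serve as the Poisson intensity in uniformization. By (1), $\vartheta'/\vartheta\le(1+1/a)/2$. The expected integrated intensity per coordinate is therefore at most
$$2\,\mathbb E\vartheta(\bar a)+\tfrac14\big(\bar a+\log(\bar a/a_0)\big)=O(\bar a+\log(d/\eta)).\qquad∎$$

### A.2 Proof of Proposition 6

Put $\lambda=\log(1/p)$. In this subsection, $o(1)$ tends to zero as $p\to0$, uniformly over $A$ and $d\ge d_0(p)$.

**Lemma 7.** If $H_\gamma(X\mid Y_A)\le h(p)d$, then for $0\le k\le d$,
$$N_k:=\sum_{v\in\{0,\pm1\}^d,\ |v|_1=k}e^{-|Av|^2/2}\quad\text{satisfies}\quad\log N_k\le pd+k\big(\lambda/2+O(\log\lambda)\big).$$

*Proof.* Assume $k\ge1$. Let $\varphi$ be the standard Gaussian density, and let $A_i$ be the columns of $A$. Let $\mathsf S$ be the self-adjoint operator on $L^2$ that averages the $2d$ translations by $\pm2A_i$. Put $\chi_j=\mathsf S^j\sqrt\varphi$. We use the identity
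$$\sqrt{\varphi(y-2Aw)\varphi(y-2Aw')}=e^{-|A(w-w')|^2/2}\,\varphi\big(y-A(w+w')\big).\tag{8}$$

Let $\chi\neq0$ be a nonnegative combination of $\chi_0,\dots,\chi_k$. By (8), $\chi^2/\|\chi\|^2$ is the density of $Z+Aw$ for an independent random $w\in\mathbb Z^d$ with $|w|_1\le2k$. There are at most $\binom{2d+2k}{2k}$ such vectors. Conditioning on $w$ gives
$$H(X\mid AX+Aw+Z)\le h(p)d+2k\log(2ed/k)=:d\,\beta_k.$$

The left side is at least $\sum_iH(X_i\mid A_iX_i+Aw+Z)$. Since $h(q)\ge4\log2\cdot q(1-q)$, Jensen's inequality shows that each term is at least $\log2$ times the squared Bhattacharyya coefficient of its two conditional laws. These coefficients have average $\langle\chi,\mathsf S\chi\rangle/\|\chi\|^2$. Hence
$$\langle\chi,\mathsf S\chi\rangle\le\sqrt{\beta_k/\log2}\;\|\chi\|^2.$$

For $j<k$, take $\chi=\chi_j/\|\chi_j\|+\chi_{j+1}/\|\chi_{j+1}\|$. Then $\|\chi\|^2\le4$, and the cross terms alone give $\langle\chi,\mathsf S\chi\rangle\ge2\|\chi_{j+1}\|/\|\chi_j\|$. Consequently $\|\chi_k\|\le(3\sqrt{\beta_k})^k$.

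On the other hand, keeping only the walks that use $k$ distinct columns gives $\langle\chi_0,\chi_k\rangle\ge k!\,N_k/(2d)^k$. Thus
$$N_k\le\big(6e(d/k)\sqrt{\beta_k}\big)^k.$$
Finally, $\beta_k=O(\lambda\max\{p,k/d\})$. For $k\ge pd$ this gives the claim directly. For $k<pd$, use also $k\log(pd/k)\le pd$. ∎

Let $\mathcal F=(Y_A,V')$ and $m=\mathbb E[X\mid\mathcal F]$. Suppose, for a contradiction, that
$$\mathcal M:=\mathbb E|X-m|^2<4\kappa pd,\qquad\kappa=1.04.$$
Since $I(X;V'\mid Y_A)\le I(X;V')\le p^4d$, we have
$$H:=H(X\mid\mathcal F)\ge(0.97-o(1))\,p\lambda d.$$
Let $X,X^1,X^2$ be conditionally independent and identically distributed given $\mathcal F$. Put $v=(X-X^1)/2$ and $q_i=(1-|m_i|)/2$. Then $\mathcal M=4\sum_i\mathbb Eq_i(1-q_i)$ and $\mathbb E|v|_1=\mathcal M/2$.

**The difference $v$ has large entropy.** Given $\mathcal F$, the pair $(X,X^1)$ is determined by $v$ and the set of coordinates where both samples differ from $\operatorname{sign}m_i$. That set has conditional entropy at most
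$$\sum_i\mathbb Eh(q_i^2)\le2\sum_i\mathbb Eq_i\le\mathcal M.$$
Therefore $H(v)\ge2H-\mathcal M$.

**The difference $v$ has small energy.** Put $\mathcal E=\mathbb E|A(X-m)|^2$ and $U=A\big((X^1+X^2)/2-X\big)$. Conditional independence and $Z=Y_A-AX$ give
$$\mathbb E|Av|^2=\mathcal E/2,\qquad\mathbb E|U|^2=3\mathcal E/2,\qquad\mathbb E\langle Z,U\rangle=\mathcal E.$$
A law with mean $z$ has KL divergence at least $|z|^2/2$ from the standard Gaussian. Hence $\mathbb E|\mathbb E[Z\mid X,X^1,X^2]|^2\le2I(Z;X,X^1,X^2)$. By Cauchy–Schwarz,
$$\mathcal E\le3I(Z;X,X^1,X^2)\le3I(\mathcal F;X^1,X^2\mid X)=3\big(H(X^1,X^2\mid X)-2H\big).$$
The second inequality holds because $Z$ is independent of $X$ and is a function of $(\mathcal F,X)$.

The expected number of coordinates at which the three samples are not all equal is $3\mathcal M/4<3\kappa pd$. Subadditivity and concavity of entropy give
$$H(X^1,X^2\mid X)\le d\,h(3\kappa p)+3\kappa pd\log3=(3\kappa+o(1))\,p\lambda d.$$

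**Conclusion.** The Gibbs variational inequality, applied conditionally on $|v|_1$, and Lemma 7 give
$$H(v)-\tfrac12\mathbb E|Av|^2\le\log(d+1)+\mathbb E\log N_{|v|_1}\le(\kappa+o(1))\,p\lambda d.$$
Substituting the entropy and energy bounds yields $\frac72H\le(\frac{13}4\kappa+o(1))p\lambda d$. This says $3.395\le3.38+o(1)$, a contradiction. ∎

### A.3 Choice of the words

From now on $p$ is fixed and $n\to\infty$.

**Lemma 8 (Soft covering).** Fix $\kappa>0$ and $0<R_1<R_2$. Suppose every $m$ in a set $\mathcal S\subset[-1,1]^b$ satisfies
$$\mathbb E_{v\sim\gamma}\prod_i(1+v_im_i)^{1+\kappa}\le e^{\kappa R_1b}.$$
Draw at least $e^{R_2b}$ independent uniform words. For some $c>0$ and all large $b$, with probability at least $1-\exp(-e^{cb})$, their average of $\prod_i(1+v_im_i)$ is at least $1-e^{-cb}$ for all $m\in\mathcal S$.

*Proof.* Fix $m$, and let $R'=(R_1+R_2)/2$. The product has mean one. Let $\xi$ equal the product when it is at most $e^{R'b}$, and zero otherwise. Then $\mathbb E\xi\ge1-e^{-\kappa(R'-R_1)b}$ and $\mathbb E\xi^2\le e^{R'b}$.

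An average of $N$ independent copies of a nonnegative $\xi$ falls $t$ below its mean with probability at most $\exp(-Nt^2/(2\mathbb E\xi^2))$. For $t=e^{-(R_2-R')b/4}$, this is doubly exponentially small in $b$. The untruncated average is $b2^b$-Lipschitz in the sup norm. A union bound over an $8^{-b}$-net of $\mathcal S$, of size $e^{O(b^2)}$, completes the proof. ∎

Let $\nu$ be the law of $(K,X)$ when all cipher blocks are replaced by independent uniform blocks. Say that $K$ is *hidden* from an observation if, under $\nu$, every randomized rule that lists at most $\exp(d^{2/3})$ keys from that observation includes $K$ with probability $o(1)$.

**Lemma 9.** There is $c=c(p)>0$ such that, for large $B$ and $n$, the words can be chosen with the following properties.

- **(a)** After flips with probability $p$, a cipher block has density at least $1-e^{-cb}$ relative to $\gamma$, for every value of $G(K)_j$.
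- **(b)** For all $j$, $\sigma$ and $m\in[-1,1]^b$ with $|m|^2\le(1-9p)b$,
$$\Phi_{j,\sigma}(m):=\frac1M\sum_l\prod_i\big(1+\alpha(v_{j,\sigma,l})_im_i\big)\ge1-e^{-cb}.$$
- **(c)** For every $G$, one efficient blockwise rule recovers $K$ after flips with probability $p$, with error probability at most $ne^{-cb}$.
- **(d)** $K$ is hidden from $Y_A$, uniformly over $d\times d$ matrices with $\|A\|\le2^{\sqrt d}$ and $H_\gamma(X\mid Y_A)=0.97h(p)d$.

*Proof.* Choose all words independently and uniformly. Put $\rho=1-2p$.

(a) For a uniform sign $v$, we have $\kappa^{-1}\log\mathbb E(1+\rho v)^{1+\kappa}\to\log2-h(p)$ as $\kappa\to0$. Apply Lemma 8 to $\mathcal S=\{\pm\rho\}^b$.

(b) For small $x$, $\mathbb E(1+vx)^{1+p}\le\exp(p(1+p)x^2/2+x^4)$. Apply Lemma 8 to the vectors $\alpha m$, with
$$\kappa=p,\qquad R_1=\tfrac12\alpha^2(1-7p),\qquad R_2=\tfrac12\alpha^2(1-6p).$$
For large $B$ we have $M\ge e^{R_2b}$. Take a union bound over $j$ and $\sigma$.

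(c) Put $\rho'=\sqrt{1-4.05p}<\rho$. On a noisy block $y$, output the first marker index with $\langle v,y\rangle\ge\alpha\rho'b$, or $\perp$ if there is none. Under $\nu$, Hoeffding's inequality bounds the error per block, averaged over the words, by
$$e^{-\alpha^2(\rho-\rho')^2b/2}+e^{Rb-\alpha^2\rho'^2b/2}.$$
Both terms decay exponentially in $b$. With probability at least $1/2$ over the words, the total error is at most twice its mean. By (a), passing from $\nu$ to any $\mu^G$ adds at most $ne^{-cb}$. Decrease $c$ to absorb constants.

(d) Let $V\in\{0,\pm1\}^d$ consist of the marker words selected by $K$, with zeros on the cipher blocks. Define
$$Q(y\mid v)=2^{-d}\sum_x\varphi(y-Ax)\prod_i(1+\alpha v_ix_i),\qquad\imath=\log\frac{Q(Y_A\mid V)}{Q(Y_A\mid0)}.$$
First average over the words. Then $X$ is uniform under $\nu$, and $V$ is the vector $V'$ of Proposition 6 with each block kept independently with probability $1/100$.

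*Mean of $\imath$.* We have $\mathbb E[V_i'\mid Y_A,V_{-i}']=\alpha\,\mathbb E[X_i\mid Y_A,V_{-i}']$. A sign with mean $z$ has entropy at least $\log2-z^2/2-z^4$. The chain rule, Jensen's inequality and Proposition 6 give
$$\mathbb E\imath=I(V;Y_A)\le\frac1{100}\sum_iI(V_i';Y_A,V_{-i}')\le\frac{\alpha^2d}{200}(1-4.16p+2\alpha^2).$$

*Variance of $\imath$.* Regard $F=\log Q(Y_A\mid V)$ as a function of the independent variables $Z$, $X_i$, $V_i'X_i$ and the indicators of the kept blocks.

- Its gradient in $Z$ is $-\mathbb E[Z\mid Y_A,V]$, whose expected squared norm is at most $d$.
- Changing $V_i'X_i$ changes $F$ by at most $1$. Changing a block indicator changes it by at most $b$.
- Flipping $X_i$, and hence $V_i$, preserves the sum of the terms of $Q$ with $x_i=X_i$. So $F$ decreases by at most $-\log\mathbb P(X_i\mid Y_A,V)$, whose second moment is below $2$.

The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}F=O(db)$. The same argument applies to $\log Q(Y_A\mid0)$. Hence, uniformly in $A$,
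$$\mathbb P(\imath>t_0)=o(1),\qquad t_0=\frac{\alpha^2d}{200}(1-4.15p).\tag{9}$$

*Fixing the words.* Changing one marker word changes the conditional probability in (9) by at most $1/(M|\mathbb F|)$. Take $B$ so large that $M|\mathbb F|\ge d^7$. By McDiarmid's inequality, a deviation of $1/d$ has probability at most $e^{-2d^4}$.

The permitted matrices have an entrywise $2^{-d}$-net of size $e^{O(d^3)}$. So, with probability $1-o(1)$, the chosen words satisfy (9) on the whole net. Moving $A$ to a nearest net point changes the law of $(K,Y_A)$ by $o(1)$ in total variation.

*Lists.* With probability $1-o(1)$, the key has at least $n/100-n^{2/3}$ marker entries. Each such key has probability at most $e^{-Rd/100+o(d)}$. On $\{\imath\le t_0\}$ we have $Q(y\mid V)\le e^{t_0}Q(y\mid0)$. A list therefore contains $K$ with probability at most
$$o(1)+\exp\big(d^{2/3}+t_0-Rd/100+o(d)\big)=o(1).$$

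Properties (a), (b) and (d) hold with probability $1-o(1)$, so all four hold for some choice of words. ∎

Under $\nu$, the vector $X$ can be coupled to a uniform vector so that each coordinate differs with probability at most $\alpha/2$. Since $h(\alpha)+\alpha\le p$, Proposition 2 gives
$$I_\nu(X;Y_A)\ge d\log2-H_\gamma(X\mid Y_A)-pd\qquad\text{for every }A.\tag{10}$$
The same argument applies to any law within $o(1)$ of $\nu$ in total variation. It also applies to $L(u)$, which is a sufficient statistic of $Y_A$ for $A=\Gamma(u)^{1/2}$.

### A.4 Proof of Theorem 4

**Part 1.** We have
$$H(\mu^G)\le H(K)+H(X\mid K)\le\alpha^2d+o(d)+d\log2-0.99\cdot0.995\,h(p)d.$$
This gives the claim for small $p$.

**Part 2.** Let $X_t$ be the standard forward process, and define $t_*$ by $e^{-2t_*}=1-2p$.

For $t\ge t_*$, use the score of $\nu$. By the path formula, the loss on $[t_*,T]$ is at most $\mathrm{KL}(\mu^G_{t_*}\|\nu_{t_*})$. The density $f$ of a noisy cipher block satisfies $f\le2^b$ and, by Lemma 9(a), $\mathbb E_\gamma(f-1)_+\le e^{-cb}$. Hence $\mathbb E_\gamma f\log f\le(1+b)e^{-cb}$. Conditioning on $K$ bounds this part of the loss by $n(1+b)e^{-cb}$.

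For $t<t_*$, let $\hat K_j$ be the most likely output of the rule in Lemma 9(c) when the observed block is noised for a further time $t_*-t$. Whenever $\hat K\ne K$, that rule fails with conditional probability at least $1/2$. So $\mathbb P(\hat K\ne K)\le2ne^{-cb}$.

Use the score $c^{\hat K}$ of the data law conditioned on the key $\hat K$, which requires one call to $G$. The true score is $\mathbb E[c^K\mid X_t]$, and by (2) all scores lie in $[\tanh t,\coth t]$. Convexity of $\ell$ in its first argument gives
$$\sum_i\mathbb E\ell(c_i,c_i^{\hat K})\le\sum_i\mathbb E\ell(c_i^K,c_i^{\hat K})=O(d\delta^{-2}ne^{-cb}).$$

The initialization error is at most $de^{-4T}$. For large $B$, the total loss is below $d^{-C}/2$.

Both estimators use laws that are products over blocks, and a block has $2^b=\mathrm{poly}(d)$ states. So all computations are polynomial. The logarithmic time derivatives of the transition probabilities are polynomially bounded on $[\delta,T]$. Polynomially many digits therefore suffice for loss at most $d^{-C}$.

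**Part 3.** Fix distinct $z_1,\dots,z_n\in\mathbb F$ and put $k=\lceil\sqrt n\rceil$. Let $G(K)$ be the $d$-bit output of a pseudorandom generator on the seed
$$\sum_{j:K_j\ne\perp}\sigma_j(1,z_j,\dots,z_j^{k-1})\in\mathbb F^k.$$
Any $k$ of these Vandermonde vectors are linearly independent. So the seed is uniform whenever $k$ of the marker labels $\sigma_j$ remain uniform and independent.

By continuity and admissibility, choose $\tau$ with $H_\gamma(X\mid L(\tau))=12pd$. Fix $u\le\tau$ and a coordinate $i$. We claim that
$$\big|\mathbb E_{\mu^G}(X_i-D_i(u,L(u)))^2-\mathbb E_\nu(X_i-D_i(u,L(u)))^2\big|\le d^{-3}.\tag{11}$$

Call a block *closed* if it does not contain $i$ and the sum of $\operatorname{mmse}(a_l(u))$ over its coordinates is at least $10pb$. By Proposition 2, the sum over all coordinates is at least $12pd$. Hence at least $pn$ blocks are closed.

Given $\sigma_j$, the observation of marker block $j$ has density $\Phi_{j,\sigma_j}(\tanh L)$ relative to the observation of a uniform block. For a closed block with uniform input, Hoeffding's inequality gives $|\tanh L|^2\le(1-9p)b$ except with probability $e^{-2p^2b}$. By Lemma 9(b), the two observations are within $e^{-cb}+e^{-2p^2b}$ in total variation.

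Now change the law of $(X_i,L(u))$ in three steps.

1. Replace the closed marker blocks by uniform blocks. Except with probability $e^{-\Omega(n)}$, there are at least $k$ of them. The seed is then uniform, given the marker positions and all other marker labels.
2. Replace the generator's output by a uniform string, which makes the cipher blocks uniform. A polynomial-size circuit can simulate the rest of the experiment, including the rounded Gaussian observations, up to negligible error. So the expectation in (11) changes negligibly.
3. Restore the closed marker blocks. This gives $\nu$.

For large $B$, these steps prove (11). The bound is uniform in $(u,i)$, because the distinguishing circuit can hardwire any such pair and its schedule values.

At times with $a_i(u)>d$, replace $D_i$ by $\operatorname{sign}L_i$. The integrated squared error at those times is $o(1)$ under every data law, so the loss increases by at most $o(1)$. Integrating (11) over the other times and summing over $i$ costs at most $1/d$.

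Apply (5) on $[0,\tau]$ to both laws. Since the loss under $\nu$ is nonnegative, (10) gives
$$\mathcal L_{\rm Gauss}\ge I_\nu(X;L(\tau))-H(\mu^G)-o(1)\ge\mathrm{KL}(\mu^G\|\gamma)-13pd-o(1).\qquad∎$$

### A.5 Proof of Theorem 5

Condition on the learner's random choices and oracle answers. The model is now fixed, and $G$ is uniform outside at most $2^{\sqrt d}$ prescribed keys. Every key has probability at most $0.99^n$, so $K$ is prescribed with probability $o(1)$. After averaging over $G$, the law of $(K,X)$ agrees with $\nu$ outside that event. All estimates below are uniform in the conditioning.

**Lemma 10.** Let $Y$ be the state of either kind of forward process at a fixed time in its range. If $K$ is hidden from $Y$, then $\mathbb E\mathcal L\ge I(G;Y)-o(d)$.

*Proof.* Let $P^G$ and $Q^G$ be the true and learned laws of the reverse path up to that time. Put $\bar P=\mathbb E_GP^G$ and $\Lambda^G=\log(dQ^G/d\bar P)$. By data processing,
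$$\mathbb E\mathcal L\ge\mathbb E\,\mathrm{KL}(P^G\|Q^G)\ge I(G;Y)-\mathbb E\Lambda^G.$$

Obtain $G'$ by resampling $G(K)$, unless $K$ is prescribed. Then $G'$ is independent of $K$, $X$ and the path. Therefore $\mathbb Ee^{\Lambda^{G'}}\le1$, and $\Lambda^{G'}\le\sqrt d$ with probability $1-o(1)$. We show that $\Lambda^G-\Lambda^{G'}\to0$ in probability.

*Gaussian case.* Give time the measure $\operatorname{tr}\Gamma'(u)\,du$, whose mass is at most $d2^{\sqrt d}$. Call a key *heavy* if $D^{G'}(u,L(u))$ queries it on a set of times of measure at least $e^{-d^{0.6}}$. There are fewer than $\exp(d^{2/3})$ heavy keys. Given $Y$, the path and $G'$ are independent of $K$. Since $K$ is hidden, it is heavy with probability $o(1)$.

The denoisers $D^G$ and $D^{G'}$ agree unless the latter queries $K$. So, with probability $1-o(1)$,
$$\zeta:=\int\|D^G-D^{G'}\|_{\Gamma'}^2\,du\le4d\,e^{-d^{0.6}}.$$
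Girsanov's formula gives
$$\Lambda^G-\Lambda^{G'}=\int\langle D^G-D^{G'},dW\rangle+\int(D^G-D^{G'})^\top\Gamma'\Big(X-\frac{D^G+D^{G'}}2\Big)du.$$
The first term is a martingale with quadratic variation $\zeta$. The second is at most $(4d\,\zeta\operatorname{tr}\Gamma(1))^{1/2}$ in absolute value. Both tend to zero in probability.

*Random walk case.* Define heavy keys using Lebesgue measure in time and the uniform measure on neighbors of the current state. Add to the list all keys queried by $s^{G'}$ at the actual jumps. With probability $1-o(1)$, the list has at most $\exp(d^{2/3})$ entries and omits $K$. The jump terms of the two log-likelihoods then agree, and their integrated rates differ by at most $2^{\sqrt d}e^{-d^{0.6}}$.

In both cases, $\Lambda^G\le\sqrt d+1$ outside an event of probability $o(1)$. On that event, write
$$\Lambda^G=\log\frac{dQ^G}{dP^G}+\log\frac{dP^G}{d\bar P}.$$
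The positive part of the first term has expectation at most $1$. The second term is at most $O(d)$, because the averaged data law has density at least $(1-\alpha)^d/2$ relative to $\gamma$. Hence $\mathbb E\Lambda^G\le o(d)$. ∎

**Part 1.** Choose $\tau$ with $H_\gamma(X\mid L(\tau))=0.97h(p)d$. By Lemma 9(d), $K$ is hidden from $L(\tau)$. By (10) and Theorem 4(1),
$$I(G;L(\tau))=I(X;L(\tau))-I(X;L(\tau)\mid G)\ge(0.985-0.97)\,h(p)d-pd.$$
For small $p$, Lemma 10 gives the claim.

**Part 2.** Let $X_t$ be the walk at time $t=40pd/\log\Delta$, which tends to infinity. Describing the number of jumps and the chosen edges gives
$$H(X_t\mid X_0)\le40pd+O(\log d).$$
If $T<t$, the initialization error alone is at least
$$\mathrm{KL}(\mu^G_t\|\gamma)\ge\mathrm{KL}(\mu^G\|\gamma)-H(X_t\mid X_0),$$
which suffices.

Suppose $T\ge t$. With probability $1-o(1)$, the walk has made at least $t/2$ jumps by time $t$. Under $\nu$ and given $K$, the initial density is at most $e^{\alpha d}$. After those jumps, its $L^2(\gamma)$ distance from $1$ is at most
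$$\Delta^{-t/40}e^{\alpha d/2}=e^{-pd+\alpha d/2}=o(1).$$
So $(K,X_t)$ is within $o(1)$ in total variation of the key paired with an independent uniform vertex. Hence $K$ is hidden from $X_t$, and $H(X_t)\ge d\log2-o(d)$. Therefore
$$I(G;X_t)\ge d\log2-\mathbb EH(\mu^G)-H(X_t\mid X_0)-o(d)\ge\mathbb E\,\mathrm{KL}(\mu^G\|\gamma)-40pd-o(d).$$
Lemma 10 completes the proof. ∎
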